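# Along a query path, online closed testing needs only one e-value per hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses are tested one after another, a scientist may ask for a running upper bound on the number of false discoveries among those selected so far. Fischer and Ramdas showed that admissible coherent procedures for this task rest on test martingales, one for every intersection hypothesis and null distribution. Their algorithm `SeqE-Guard` uses only one sequential e-value per hypothesis. We prove that little is lost by this restriction. Suppose that hypotheses may be chosen adaptively and that p-values above a fixed cutoff are rounded up to one. For every nonrandomized procedure with bounds $V_t$ along a query path, and every $\varepsilon\in(0,1]$, there are sequential e-values with which `SeqE-Guard` reports at most $(1+\varepsilon)V_t+O(1/\varepsilon)$, at all times and on every data sequence. The resulting loss of order $\sqrt{V_t}$ is unavoidable. The proof shows that online guarantees in this setting, including false discovery rate control, automatically have exponential tails. Several query paths require a union of `SeqE-Guard` bounds. For query sets chosen in hindsight, even unions can miss a linear number of true discoveries.

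## 1 Introduction

In online multiple testing, hypotheses $H_1,H_2,\ldots$ arrive in sequence, and each must be assessed before the next is known [10]. Often the next hypothesis is suggested by the results so far. A scientist who has selected a set $S$ wants to control the number $N(S)$ of true null hypotheses in it, or the false discovery proportion

$$\mathrm{FDP}(S)=\frac{N(S)}{\max(|S|,1)}.$$

One option is to control its expectation, the false discovery rate (FDR). Another is to bound $N(S)$ for all sets at once with probability $1-\alpha$ [11, 13]. This is called a *true discovery guarantee*, since it bounds $|S|-N(S)$ from below. In online use the sets of interest usually form a *query path*: on seeing the evidence for $H_t$, the scientist decides whether to add $t$ to the selection.

Fischer and Ramdas [9] proved that every coherent online true discovery procedure can be recovered or improved by closed testing with test martingales. This general construction needs a separate martingale for each of the $2^t$ intersection hypotheses and each null distribution. They also proposed `SeqE-Guard`, which computes one e-value per hypothesis and tests every intersection by the product of its e-values. They showed that `SeqE-Guard`, or a union of its bounds, improves the four procedures of [14, 17], by extracting suitable e-values from each one.

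This leaves a large gap between what is known to be necessary and what the algorithm uses. Could a procedure built on a different principle be much better than every version of `SeqE-Guard`? We show that along a query path it cannot. Related work is discussed in Supplementary Material S.1.

### 1.1 Our contribution

We consider nonrandomized procedures for conditionally valid p-values. We require them to stay valid when hypotheses are chosen adaptively, and to treat all p-values above a cutoff $1-\rho$ alike. We assume no monotonicity, symmetry or coherence.

**Our theoretical contribution.** We prove that any rare event is certain under another model in which a few true hypotheses have been relabelled as false (Theorem 2.1). A valid procedure must work in that model too, so it can only rarely be wrong by much. As a result, every true discovery procedure is valid at every confidence level after a square-root correction (Theorem 2.2). Likewise, every online FDR procedure satisfies an exponential bound on its FDP, uniformly in time (Theorem 2.4).

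**Our methodological contribution.** We determine when one e-value per hypothesis is enough.

1. On one query path, `SeqE-Guard` matches any valid bound $V_t$ up to $(1+\varepsilon)V_t+O(1/\varepsilon)$, on every data sequence (Theorem 3.2, our main result). The constant does not depend on the procedure or on the number of hypotheses. The loss has optimal order (Proposition 4.1).
2. A union of `SeqE-Guard` bounds matches countably many procedures on countably many paths, up to $O(\sqrt{V_t\log\log V_t})$ (Corollary 3.3). Without a union, two paths can already cost a constant factor (Proposition 4.2).
3. If the query set looks ahead by a single step, every union can fail (Proposition 4.3).

### 1.2 Paper outline

Section 2 introduces the setting and derives the tail bounds. Section 3 turns them into e-values. Section 4 gives lower bounds and shows that the assumptions cannot be dropped. The longer proofs are in Supplementary Material S.2 and S.3.

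## 2 Online guarantees for adaptively chosen hypotheses

### 2.1 Streams, procedures and query paths

Write $[t]=\{1,\ldots,t\}$. Fix $\rho\in(0,1)$ and a Borel set $\mathcal X\subseteq[0,1-\rho]\cup\{1\}$ with $1\in\mathcal X$. All p-values lie in $\mathcal X$, which can be arranged by rounding those above $1-\rho$ up to one. Let $\mathcal N$ be the set of distributions $\mu$ on $\mathcal X$ with $\mu([0,u])\le u$ for all $u\in[0,1]$.

A *stream* is a sequence $(P_t,\theta_t)_{t\ge1}$ on a probability space with a complete filtration $(\mathcal F_t)_{t\ge0}$. The p-value $P_t$ is $\mathcal F_t$-measurable. The indicator $\theta_t\in\{0,1\}$ that $H_t$ is true is $\mathcal F_{t-1}$-measurable, and

$$\theta_t\,\mathbb P(P_t\le u\mid\mathcal F_{t-1})\le u\qquad(u\in[0,1]).\tag{1}$$

This is the usual assumption of conditional validity. The indicators are random because $H_t$ may be built from earlier data, a freedom also intended in [9, 10]. Put $I_0=\{t:\theta_t=1\}$ and $N(S)=|S\cap I_0|$.

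A *procedure* reports at time $t$ a bound $v_t(S)\in[0,\infty)$ for each $S\subseteq[t]$, as a Borel function of $P_1,\ldots,P_t$. It has *level* $\alpha\in(0,1)$ if, for every stream,

$$\mathbb P\bigl(N(S)\le v_t(S)\text{ for all }t\text{ and all }S\subseteq[t]\bigr)\ge1-\alpha .$$

The corresponding true discovery bound is $|S|-v_t(S)$.

A *query path* is a sequence $S_t=\{i\le t:D_i=1\}$, where $D_i\in\{0,1\}$ is a Borel function of $P_1,\ldots,P_i$. Write $N_t=N(S_t)$. For $t\ge0$, let $V_t\in[0,\infty)$ be a Borel function of $P_1,\ldots,P_t$. We consider three guarantees for the pair $(S_t,V_t)$. Each is required for every stream, and each comes with a constant $\kappa$ that is used below.

| | Guarantee | $\kappa$ |
|---|---|---|
| (A) | $\mathbb P(N_t\le V_t\text{ for all }t)\ge1-\alpha$ | $\rho(1-\alpha)^2$ |
| (B) | $\mathbb EN_\tau\le\mathbb EV_\tau$ for all bounded stopping times $\tau$ | $\rho$ |
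| (C) | $V_t=q\lvert S_t\rvert$ and $\mathbb E[\mathrm{FDP}(S_n)]\le q$ for all $n$, where $q\in(0,1)$ | $\rho/4$ |

A level-$\alpha$ procedure satisfies (A) on every path. Conversely, a pair satisfying (A) defines a level-$\alpha$ procedure that reports $|S|$ off the path.

**Remark 1.** FDR control at fixed times implies FDR control at bounded stopping times. Indeed, given $\tau\le n$, replace $(P_t,\theta_t)$ by $(1,1)$ for $t>\tau$. This gives a stream in which every later selection is a false discovery, so its FDP at time $n$ is at least $\mathrm{FDP}(S_\tau)$. By the same argument, control of the marginal FDR (mFDR), meaning $\mathbb EN_n\le q\,\mathbb E[|S_n|+1]$ for all $n$, implies (B) with $V_t=q(|S_t|+1)$.

The online bounds of [14, 17] satisfy (A). Alpha-investing, LORD++ and SAFFRON [10, 21, 22] control the mFDR. The proofs of these facts condition on the past one step at a time, so they apply to all streams. Rounding leaves these methods unchanged as long as their thresholds are at most $1-\rho$.

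### 2.2 Rare events can be explained by few false hypotheses

**Theorem 2.1.** *Take a stream and an event $B\in\mathcal F_n$ with $\mathbb P(B)>0$, and let $\mathbb Q=\mathbb P(\cdot\mid B)$. After enlarging the probability space and the filtration, there are indicators $\theta_t'\le\theta_t$ such that $(P_t,\theta'_t)$ is a stream under $\mathbb Q$. Moreover, there is an $\mathcal F_n$-measurable $Z\ge0$ with*

$$\mathbb E_{\mathbb Q}Z\le\frac2\rho\log\frac1{\mathbb P(B)}\tag{2}$$

*such that $N'(S)=\sum_{t\in S}\theta'_t$ satisfies*

$$\mathbb E_{\mathbb Q}[N(S)-N'(S)\mid\mathcal F_n]\le\sqrt{Z\,N(S)}\qquad\text{for all }S\subseteq[n].\tag{3}$$

Conditioning on $B$ distorts the distribution of each null p-value. We write the distorted distribution as a mixture of a valid null distribution and a remainder, and call the hypothesis false when the remainder is drawn. Relative entropy controls the cost of doing so, as in Marton's approach [16] to Talagrand's convex distance inequality [25]. The proof is in Supplementary Material S.2.

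Since there are finitely many sets, (3) also holds for any $\mathcal F_n$-measurable random set $S\subseteq[n]$.

### 2.3 Online guarantees automatically have exponential tails

**Theorem 2.2.** *For every level-$\alpha$ procedure, every stream and every $x>0$,*

$$\mathbb P\Bigl(N(S)>v_t(S)+x\sqrt{N(S)}\text{ for some }t\text{ and }S\subseteq[t]\Bigr)\le\exp\bigl(-\rho(1-\alpha)^2x^2/2\bigr).$$

*Proof.* Let $B$ be this event restricted to $t\le n$, and assume $\mathbb P(B)>0$. On $B$ choose a witnessing pair $(t,S)$ in an $\mathcal F_n$-measurable way. Then $N(S)\ge1$.

Apply Theorem 2.1. The new stream has the same p-values, and hence the same reported bounds. So $N'(S)\le v_t(S)$ with $\mathbb Q$-probability at least $1-\alpha$. Since $N'(S)\le N(S)$ always,

$$(1-\alpha)x\le\mathbb E_{\mathbb Q}\frac{N(S)-N'(S)}{\sqrt{N(S)}}\le\mathbb E_{\mathbb Q}\sqrt Z\le\sqrt{\frac2\rho\log\frac1{\mathbb P(B)}}.$$

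Rearrange and let $n\to\infty$. ∎

A scientist may therefore run many procedures and pick the best one for each query set afterwards, at a small price.

**Corollary 2.3.** *Let $v^{(1)},v^{(2)},\ldots$ have level $\alpha$, let $\delta\in(0,1)$, and let $w_k>0$ sum to one. Define $x_k>0$ by $\rho(1-\alpha)^2x_k^2=2\log(1/(\delta w_k))$. Then the following procedure has level $\delta$:*

$$v_t(S)=\inf_k\Bigl\{v^{(k)}_t(S)+x_k\sqrt{v^{(k)}_t(S)}+x_k^2\Bigr\}.$$

*Proof.* If $N\le v+x\sqrt N$, then $\sqrt N\le x+\sqrt v$, and so $N\le v+x\sqrt v+x^2$. Apply Theorem 2.2 and a union bound. ∎

Relabelling also applies to guarantees in expectation.

**Theorem 2.4.** *Suppose a query path controls the FDR at level $q$, as in (C). Then for every stream, every $m>0$ and every $\gamma>q$,*

$$\mathbb P\bigl(N_t\ge m\text{ and }\mathrm{FDP}(S_t)\ge\gamma\text{ for some }t\bigr)\le\exp\bigl(-\rho m(1-q/\gamma)^2/2\bigr).$$

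*Proof.* Let $B$ be this event restricted to $t\le n$, and assume $\mathbb P(B)>0$. Let $\tau$ be the first such time, or $n$ if there is none. On $B$ we have $1/|S_\tau|\ge\gamma/N_\tau$. Remark 1, applied to the stream of Theorem 2.1, together with (3) gives

$$q\ge\mathbb E_{\mathbb Q}\frac{N'(S_\tau)}{|S_\tau|}\ge\gamma\,\mathbb E_{\mathbb Q}\frac{N'(S_\tau)}{N_\tau}\ge\gamma\Bigl(1-\sqrt{\mathbb E_{\mathbb Q}Z/m}\Bigr).$$

Use (2) and let $n\to\infty$. ∎

In particular, the probability that the FDP ever reaches $\gamma$ once $k$ discoveries have been made is at most $\exp(-\rho k(\gamma-q)^2/(2\gamma))$. We now put the three guarantees in a common form.

**Proposition 2.5.** *Under (A), (B) or (C), for every stream, $s\in(0,1)$ and $y>0$,*

$$\mathbb P\bigl((1-s)N_t-V_t>y\text{ for some }t\bigr)\le4e^{-2\kappa sy}.$$

*Proof.* (A) On this event, $N_t-V_t>sN_t+y\ge2\sqrt{syN_t}$. Apply Theorem 2.2 with $x=2\sqrt{sy}$.

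(B) Let $B$ be the event restricted to $t\le n$, and assume $\mathbb P(B)>0$. Let $\tau$ be the first such time, or $n$ if there is none. Apply (B) to the stream of Theorem 2.1. Since $\sqrt{ZN_\tau}\le sN_\tau+Z/(4s)$,

$$\mathbb E_{\mathbb Q}V_\tau\ge\mathbb E_{\mathbb Q}N'(S_\tau)\ge(1-s)\mathbb E_{\mathbb Q}N_\tau-\frac{\mathbb E_{\mathbb Q}Z}{4s}.$$

Hence $\mathbb E_{\mathbb Q}Z\ge4sy$, and (2) gives $\mathbb P(B)\le e^{-2\rho sy}$. Let $n\to\infty$.

(C) At a time when the event occurs, $N_t\in[m,2m)$ for some $m=2^jy$ with integer $j\ge0$. Then $q|S_t|<(1-w)N_t$, where $w=s+y/(2m)$. In particular $w<1$. By Theorem 2.4 with $\gamma=q/(1-w)$, this value of $j$ contributes at most

$$e^{-\rho mw^2/2}=e^{-z/2}e^{-z(a_j+1/a_j)/4},\qquad\text{where }z=\rho sy\text{ and }a_j=2^{j+1}s.$$

Summing separately over $a_j\ge1$ and $a_j<1$ bounds the total by

$$2e^{-z/2}\sum_{i\ge0}e^{-z2^i/4}\le\frac{2e^{-z/2}}{e^{z/4}-1}.$$

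This is at most $4e^{-z/2}$ if $e^{z/4}\ge2$. Otherwise $4e^{-z/2}>1$ and there is nothing to prove. ∎

## 3 Matching every procedure with sequential e-values

### 3.1 The `SeqE-Guard` bound

By *sequential e-values* we mean $E_t=e_t(P_1,\ldots,P_t)$, where $e_t\ge0$ is universally measurable and

$$\int e_t(x,p)\,\mu(dp)\le1\qquad(x\in\mathcal X^{t-1},\ \mu\in\mathcal N).$$

At level $\delta\in(0,1)$, closed testing with their products gives the bound

$$G_t(S)=\max\Bigl\{|I\cap S|:\ I\subseteq[t],\ \prod_{i\in I\cap[j]}E_i<1/\delta\text{ for all }j\le t\Bigr\}.\tag{4}$$

The `SeqE-Guard` algorithm computes $|S_t|-G_t(S_t)$ along any query path [9, Theorem 3.1]. For every stream, $\prod_{i\in I_0\cap[t]}E_i$ is a nonnegative supermartingale. By Ville's inequality, (4) therefore has level $\delta$.

A *union* of `SeqE-Guard` bounds at level $\delta$ is the minimum of countably many bounds (4) whose levels sum to at most $\delta$.

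### 3.2 One query path

The next lemma builds e-values from a worst-case expectation. Its key point is that a false hypothesis can produce any p-value. The worst case therefore never increases along a data sequence, and this lets the same e-values serve every intersection.

**Lemma 3.1.** *Fix a query path, a number $r\ge1$ and Borel functions $F_t:\mathcal X^t\to(0,1]$, $t\ge0$. Suppose that $\mathbb E[r^{N_\tau}F_\tau]\le C$ for every stream and every bounded stopping time. Then there are sequential e-values such that, on every data sequence,*

$$\prod_{i\in I}E_i\ge r^{|I\cap S_t|}F_t/C\qquad\text{for all }t\text{ and all }I\subseteq[t].$$

*Proof.* For a horizon $n$, set $\Psi^n_n=F_n$ and

$$\Psi^n_{t-1}(x)=\max\Bigl\{F_{t-1}(x),\ \ \sup_{p\in\mathcal X}\Psi^n_t(x,p),\ \ \sup_{\mu\in\mathcal N}\int r^{D_t(x,p)}\Psi^n_t(x,p)\,\mu(dp)\Bigr\}.\tag{5}$$

The three terms correspond to stopping, presenting a false hypothesis with p-value $p$, and presenting a true hypothesis whose p-value has law $\mu$.

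At each history choose an option within $\eta>0$ of the maximum (see Remark 2). This defines a stream, continued by $(1,0)$ after stopping, and a stopping time $\tau\le n$. By backward induction, $\mathbb E[r^{N_\tau}F_\tau]\ge\Psi_0^n-nr^n\eta$. Hence $\Psi^n_0\le C$.

The functions $\Psi^n_t$ increase with $n$. By monotone convergence, their limits $\Psi_t$ satisfy, for all $x$, $p$ and $\mu\in\mathcal N$,

$$F_t(x,p)\le\Psi_t(x,p)\le\Psi_{t-1}(x)\le C,\qquad\int r^{D_t(x,p)}\Psi_t(x,p)\,\mu(dp)\le\Psi_{t-1}(x).$$

So $E_t=r^{D_t}\Psi_t/\Psi_{t-1}$ defines sequential e-values. Every ratio $\Psi_i/\Psi_{i-1}$ is at most one, and therefore

$$\prod_{i\in I}E_i\ge r^{|I\cap S_t|}\prod_{i=1}^t\frac{\Psi_i}{\Psi_{i-1}}=r^{|I\cap S_t|}\frac{\Psi_t}{\Psi_0}\ge r^{|I\cap S_t|}\frac{F_t}{C}.\qquad∎$$

**Remark 2.** For general $\mathcal X$, the proof uses the following facts about upper semianalytic functions [3, Lemma 7.30 and Propositions 7.47, 7.48, 7.50]. These functions include the Borel functions and are universally measurable. The nonnegative ones are preserved by countable suprema, multiplication by a nonnegative Borel function, integration against a Borel kernel, and taking the supremum over one coordinate. For bounded functions, this last supremum is attained to within any $\eta>0$ by a universally measurable selector. These facts apply to (5) because $\mathcal N$ is a Borel set of distributions.

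**Theorem 3.2.** *Let $(S_t,V_t)$ satisfy (A), (B) or (C). For every $\varepsilon>0$ and $\delta\in(0,1)$, there are sequential e-values whose `SeqE-Guard` bound at level $\delta$ satisfies*

$$G_t(S_t)\le(1+\varepsilon)V_t+\frac{(1+\varepsilon)^2}{\kappa\varepsilon}\log\frac4\delta$$

*for all $t$ and on every data sequence.*

*Proof.* Put $s=\varepsilon/(1+\varepsilon)$ and $\Lambda=\sup_t\bigl((1-s)N_t-V_t\bigr)_+$. By Proposition 2.5, for every stream,

$$\mathbb Ee^{\kappa s\Lambda}\le1+\int_0^\infty e^u\min(1,4e^{-2u})\,du=4.$$

So Lemma 3.1 applies with $r=e^{\kappa s(1-s)}$, $F_t=e^{-\kappa sV_t}$ and $C=4$. Every set $I$ allowed in (4) then satisfies

$$\kappa s(1-s)|I\cap S_t|-\kappa sV_t<\log(4/\delta).$$

Divide by $\kappa s(1-s)=\kappa\varepsilon/(1+\varepsilon)^2$. ∎

For a true discovery procedure one may take $\delta=\alpha$, so that both methods have the same level. To see the size of the loss, put $\ell=\kappa^{-1}\log(4/\delta)$, fix $m\ge\ell$ and choose $\varepsilon=\sqrt{\ell/m}$. Then

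$$G_t(S_t)\le V_t+2\sqrt{\ell m}+3\ell\qquad\text{whenever }V_t\le m.\tag{6}$$

The loss is governed by the bound on the number of false discoveries, however many hypotheses have been tested or selected.

The e-values have the form $r^{D_t-h_t}$, where $h_t\ge0$ is a function of $P_1,\ldots,P_t$. This is the form that Fischer and Ramdas found in the bounds of Katsevich and Ramdas [14]. Theorem 3.2 shows that it is sufficient in general.

### 3.3 Many procedures and many query paths

A union removes the need to choose $\varepsilon$, the procedure or the path in advance.

**Corollary 3.3.** *For $k=1,2,\ldots$, let $(S^k_t,V^k_t)$ satisfy (A), (B) or (C) with constant $\kappa_k$, and let $w_k>0$ sum to one. There is a union $G^*$ of `SeqE-Guard` bounds at level $\delta$ such that, for all $k$ and $t$ and on every data sequence,*

$$G^*_t(S^k_t)\le V^k_t+3\sqrt{\ell V^k_t}+5\ell,\qquad\text{where }\ \ell=\frac1{\kappa_k}\log\frac{4\bigl(2+\log_2(1+V^k_t)\bigr)^2}{\delta w_k}.$$

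*Proof.* For each $k$ and each integer $j\ge0$, apply Theorem 3.2 with $\varepsilon=2^{-j}$ and level $\delta w_k/((j+1)(j+2))$. These levels sum to $\delta$.

Write $V=V^k_t$. If $V\le\ell$, then $j=0$ gives a bound of at most $2V+4\ell\le V+5\ell$. Otherwise choose $j$ with $4^j\le V/\ell<4^{j+1}$. Since $\ell>1$, we have $j\le\log_2(1+V)$. The corresponding bound is thus at most

$$V+\varepsilon V+(1/\varepsilon+3)\ell\le V+3\sqrt{\ell V}+3\ell.\qquad∎$$

There are only countably many computer programs. So a single union matches every valid procedure and path given by a program, up to $O(\sqrt{V_t\log\log V_t})$, with a constant that depends on the program.

For a path that controls the FDR or mFDR at level $q$, the corollary gives a simultaneous FDP bound of at most $q+o(1)$ as $|S_t|\to\infty$. Fischer and Ramdas observed a bound close to the nominal level when they applied `SeqE-Guard` to a LORD++ path in their data analysis. Such a bound is available for every procedure with one of these guarantees.

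## 4 Limits of one e-value per hypothesis

When $\mathcal X=\{1/2,1\}$, we call the value $1/2$ a *head* and the value $1$ a *tail*. By (1), successive null p-values can then be coupled with fair coin tosses so that every null head is a head of the coin. The three propositions below are proved in Supplementary Material S.3.

### 4.1 The square-root loss is necessary

Let $S_t$ be the set of heads up to time $t$. Let $b_m$ be the $(1-\alpha)$-quantile of the number of heads that a fair coin shows before its $(m+1)$st tail. By the central limit theorem,

$$b_m=m+z_\alpha\sqrt{2m}+o(\sqrt m),$$

where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution $\Phi$. Report $V_t=b_m$ while at most $m$ tails have appeared, and $V_t=|S_t|$ afterwards. The coupling shows that this satisfies (A).

**Proposition 4.1.** *Fix $\delta\in(0,1)$ and let $m$ be sufficiently large. For any sequential e-values on $\mathcal X=\{1/2,1\}$, there is a finite data sequence with $m$ tails at whose end*

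$$G_t(S_t)\ge m+2\sqrt{m\log(1/\delta)-3}-6\log m-1.$$

Since $z_\alpha<\sqrt{2\log(1/\alpha)}$, this exceeds $b_m$ by a positive multiple of $\sqrt m$ whenever $\delta\le\alpha$. So exact domination is impossible, and the order of the loss in (6) is optimal.

The example also shows that the exponent in Theorem 2.2 is optimal up to the factor $(1-\alpha)^2$. Here $\rho=1/2$. For a fair coin with all hypotheses true, just before the $(m+1)$st tail, the probability of $N_t>b_m+x\sqrt{N_t}$ tends to $1-\Phi(z_\alpha+x\sqrt\rho)$ as $m\to\infty$.

### 4.2 Two query paths and queries chosen in hindsight

Let $\mathcal X=\{1/3,2/3,1\}$. For $k=1,2$, put

$$S^k_t=\{i\le t:P_i\le k/3\},\qquad V^k_t=k\,|\{i\le t:P_i=1\}|.$$

Both pairs satisfy (B), because $\mu([0,k/3])\le k\mu(\{1\})$ for $\mu\in\mathcal N$.

**Proposition 4.2.** *Let the p-values be independent and equal to $1/3,2/3,1$ with probabilities $2/5,2/5,1/5$. Then $(V^1_t+V^2_t)/t\to6/10$ almost surely. For any sequential e-values, with probability at least $1-2\delta$,*

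$$\liminf_{t\to\infty}\frac{G_t(S^1_t)+G_t(S^2_t)}t\ge\frac7{10}.$$

The union in Corollary 3.3 attains at most $6/10$, so it cannot be replaced by a single sequence of e-values. Unions in turn fail when membership in the query set depends on the next p-value.

**Proposition 4.3.** *Let $\mathcal X=\{1/2,1\}$. Take $2n$ independent p-values, with head probability $2/3$ at odd times and $1/2$ at even times. Let $S$ consist of $[2n]$ without those odd $i$ for which both $i$ and $i+1$ show heads.*

*Every union of `SeqE-Guard` bounds at level $\delta$ certifies no true discovery in $S$, with probability at least $1-2\delta$. However, there is a level-$\delta$ procedure that certifies $n/6-O_{\mathbb P}(\sqrt n)$ true discoveries in $S$.*

### 4.3 Which assumptions are needed?

**No external randomization.** A randomized procedure could declare all hypotheses false with probability $\alpha$, which contradicts Theorem 2.2. Randomized procedures that are valid given their random seed are covered by our results.

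**Rounding.** Suppose $\mathcal X=[0,1]$ were allowed. Let $S_t=[t]$, and define $h$ by $(1-h)^{m+1}=\alpha$. Report $V_t=m$ while all p-values are at most $1-h$, and $V_t=t$ afterwards. An error requires the first $m+1$ null p-values to be at most $1-h$, so (A) holds.

If all p-values are null, independent and uniform, then $N_{2m+2}>2V_{2m+2}$ with probability $\alpha^2$. Letting $m\to\infty$ shows that Theorems 2.2 and 3.2 then fail, whatever positive constant replaces $\rho$.

**Adaptively chosen hypotheses.** We use the resilient functions of Meka [18, Theorem 1.2], which match a construction of Ajtai and Linial [1]. There is a constant $c$ such that, for arbitrarily large $n$, some monotone $f:\{0,1\}^n\to\{0,1\}$ has two properties under fair coin tosses:

- The probability that $f=1$ lies in $[0.4,0.6]$.
- For any fixed $k$ coordinates, the remaining ones determine $f$ with probability at least $1-ck(\log n)^2/n$.

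Put $k=\lfloor n/(10c\log^2n)\rfloor$ and fix $j$ with $0.7^j\le\alpha$. Split $jn$ hypotheses into $j$ consecutive blocks. Claim $k$ false hypotheses among them if $f=1$ on the head indicators of every block.

Suppose $I_0$ is deterministic and fewer than $k$ hypotheses are false. By the coupling and monotonicity, each block gives $f=1$ with conditional probability at most $0.7$. So the claim has level $\alpha$ for deterministic null sets. Yet for a fair coin with all hypotheses true, it is wrong by $k\gg\sqrt{jn}$ with probability at least $0.4^j$. Thus validity for deterministic null sets alone does not suffice for Theorems 2.2 and 3.2.

## 5 Discussion

In the setting studied here, the design of a true discovery procedure for a query path reduces to the choice of one e-value per hypothesis, up to an unavoidable square-root term. The full freedom of online closed testing can still give a gain of linear order for query sets chosen in hindsight.

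A common reason to prefer simultaneous bounds to FDR control is that an expectation may hide a highly variable FDP. Theorem 2.4 shows that, under our assumptions, a substantial excess over the nominal level is exponentially unlikely once many discoveries have been made.

Two questions remain open. The e-values of Theorem 3.2 come from the recursion (5), and we do not show how to compute them efficiently for a general procedure. We also do not know whether the iterated logarithm in Corollary 3.3 is necessary.

---

# Supplementary material

## S.1 Related literature

**Closure principles and complete classes.** Goeman, Hemerik and Solari [12] showed that closed testing is necessary for admissible true discovery bounds. The online closure principle is due to Fischer, Bofill Roig and Brannath [8]. Fischer and Ramdas [9] combined it with the martingale characterization of anytime-valid tests in [20]. Closure principles for the FDR were developed in [27] and extended to online settings in [6, 26]. Complete classes for arbitrarily dependent e-values appear in [5, 24].

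These results are exact, and their representations keep a separate test or e-value for each intersection. Theorem 3.2 is approximate and uses the same e-values for all intersections.

| Paper | Procedures covered | Representation |
|---|---|---|
| [12] | Offline true discovery procedures | One test per intersection |
| [9], theory | Coherent online true discovery procedures | One martingale per intersection and null distribution |
| [6] | Online procedures with FDR control at stopping times | One e-process per intersection |
| [9], methods | The four online procedures of [14, 17] | `SeqE-Guard` or a union, without loss |
| This paper | All pairs satisfying (A), (B) or (C) | `SeqE-Guard`, with a loss of optimal order |

**Tail bounds for online procedures.** The bounds in [14, 17] control the FDP of a threshold rule in terms of its testing levels. They are informative when those levels obey a budget, as for LORD++ and SAFFRON. Theorems 2.2 and 2.4 use only the validity of the procedure.

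**Concentration of measure.** The quadratic cost in Theorem 2.1, its control by relative entropy, and the Cauchy–Schwarz step follow Marton [16]. Lichtenstein, Linial and Saks [15] showed that an adaptive adversary can force an event of constant probability by controlling about $\sqrt n$ of $n$ fair bits. Online versions for general product spaces appear in [2, 7], where a coordinate is seen before it is altered.

In our setting, the truth of a hypothesis must be settled before its p-value is drawn, and the cost must be controlled on every data-dependent set. Lemma S.1 achieves both by using the null mass at one.

**From expectations to pathwise bounds.** Recursions such as (5) are standard in game-theoretic probability [23]. Rakhlin and Sridharan [19] relate martingale tail bounds to deterministic regret inequalities in a similar spirit. Clerico [4] uses a semianalytic continuation envelope to dominate e-processes for a single conditional hypothesis by products of e-values. Lemma 3.1 adds the observation that possible false hypotheses make the envelope nonincreasing, so that all subproducts are controlled at once.

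## S.2 Proof of Theorem 2.1

We first treat a single p-value. Write $\mathrm{KL}(\nu\|\mu)$ for the relative entropy.

**Lemma S.1.** *Let $\mu\in\mathcal N$ and let $\nu=f\mu$ be a probability distribution. There is a unique $c\in[0,1]$ with*

$$c+\int_{\{p<1\}}(f-c)_+\,d\mu=1.\tag{S.1}$$

*Put $T=\{p<1:f(p)>c\}$. Let $y=1-c/f$ on $T$ and $y=0$ elsewhere. Then*

$$\int(1-y)\,d\nu=c,\qquad\int_{[0,u]}(1-y)\,d\nu\le cu\quad(u\in[0,1]),\tag{S.2}$$

$$\int y^2\,d\nu\le\frac2\rho\,\mathrm{KL}(\nu\|\mu).\tag{S.3}$$

*Proof.* The left side of (S.1) is continuous in $c$. It is strictly increasing because $\mu(\{p<1\})\le1-\rho$. It is at most one at $c=0$ and at least one at $c=1$. So $c$ exists and is unique.

The equality in (S.2) restates (S.1). The inequality follows because $(1-y)f=\min(f,c)\le c$ on $\{p<1\}$.

For (S.3), put $a=\mu(T)\le1-\rho$ and $b=\nu(T)$. If $a=0$, there is nothing to prove. If $c=0$, then $b=1$ and $\mathrm{KL}(\nu\|\mu)\ge\log(1/a)\ge\rho$, which suffices.

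In the remaining case, (S.1) reads $1-c=b-ca$. Hence $0<a<b<1$, and the mean of $y$ under $\nu(\cdot\mid T)$ is

$$\bar y=1-\frac{ca}b=\frac{b-a}{b(1-a)}.$$

On $T$ we have $f=c/(1-y)$, and the function $y\mapsto-\log(1-y)-\rho y^2/2$ is convex on $[0,1)$. Jensen's inequality on $T$ and the log-sum inequality on its complement give

$$\mathrm{KL}(\nu\|\mu)-\frac\rho2\int y^2d\nu\ \ge\ b\log\frac ba+(1-b)\log\frac{1-b}{1-a}-\frac\rho2\,b\bar y^2.$$

The first two terms on the right add up to

$$\int_a^b\frac{b-u}{u(1-u)}\,du\ \ge\ \frac{(b-a)^2}{2b(1-a)}=\frac{1-a}2\,b\bar y^2\ \ge\ \frac\rho2\,b\bar y^2.\qquad∎$$

*Proof of Theorem 2.1.* Let $\mu_t$ be the conditional law of $P_t$ given $\mathcal F_{t-1}$ under $\mathbb P$. By (1), $\mu_t\in\mathcal N$ almost surely on $\{\theta_t=1\}$. Put $L_t=\mathbb P(B\mid\mathcal F_t)/\mathbb P(B)$, and write

$$\mathbb E_{\mathbb P}[L_t\mid\mathcal F_{t-1},P_t]=L_{t-1}f_t(P_t).$$

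Here $f_t$ is measurable with respect to the product of $\mathcal F_{t-1}$ and the Borel sets of $\mathcal X$, and we take $f_t=1$ where $L_{t-1}=0$. Then $\nu_t=f_t\mu_t$ is the conditional law of $P_t$ given $\mathcal F_{t-1}$ under $\mathbb Q$.

*The entropy bound.* With $\varphi(z)=z\log z$, Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\mathrm{KL}(\nu_t\|\mu_t)=\mathbb E_{\mathbb P}\bigl[\varphi(L_{t-1}f_t(P_t))-\varphi(L_{t-1})\bigr]\le\mathbb E_{\mathbb P}\bigl[\varphi(L_t)-\varphi(L_{t-1})\bigr].$$

Since $\mathbb E_{\mathbb P}\varphi(L_0)\ge0$, the sum over $t\le n$ is at most $\mathbb E_{\mathbb P}\varphi(L_n)=\log(1/\mathbb P(B))$.

On $\{\theta_t=1\}$, let $c_t$ and $y_t$ be given by Lemma S.1 for $\mu_t$ and $f_t$. Elsewhere put $c_t=1$ and $y_t=0$. These are measurable, since $c_t$ is the unique root of (S.1). Define

$$Y_t=y_t(P_t),\qquad Z=\sum_{t\le n}Y_t^2.$$

Then (2) follows from (S.3).

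*The new stream.* Adjoin independent uniform variables $\xi_1,\ldots,\xi_n$, independent of everything else. Set $\theta'_t=\theta_t\mathbf 1\{\xi_t>Y_t\}$ for $t\le n$, and $\theta'_t=0$ for $t>n$. Let $\mathcal G_t$ be the completion of $\mathcal F_t\vee\sigma(\theta'_1,\ldots,\theta'_{t+1})$. Then $P_t$ is $\mathcal G_t$-measurable and $\theta'_t$ is $\mathcal G_{t-1}$-measurable.

Fix $t\le n$ and put $\mathcal H=\mathcal F_{t-1}\vee\sigma(\theta'_1,\ldots,\theta'_{t-1})$. This $\sigma$-field lies between $\mathcal F_{t-1}$ and $\mathcal F_{t-1}\vee\sigma(\xi_1,\ldots,\xi_{t-1})$. So given $\mathcal H$, the p-value $P_t$ has law $\nu_t$ and $\xi_t$ is an independent uniform variable. By (S.2),

$$\mathbb Q(\theta'_t=1,\,P_t\le u\mid\mathcal H)=\theta_t\int_{[0,u]}(1-y_t)\,d\nu_t\le u\,\theta_tc_t=u\,\mathbb Q(\theta'_t=1\mid\mathcal H).$$

Up to null sets, $\mathcal G_{t-1}=\mathcal H\vee\sigma(\theta'_t)$. So this is condition (1) for $(P_t,\theta'_t)$ under $\mathbb Q$.

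*The number of relabelled hypotheses.* By the Cauchy–Schwarz inequality,

$$\mathbb E_{\mathbb Q}[N(S)-N'(S)\mid\mathcal F_n]=\sum_{t\in S\cap I_0}Y_t\le\sqrt{Z\,N(S)}.\qquad∎$$

## S.3 Proofs for Section 4

Increasing the e-values can only lower (4). On $\mathcal X=\{1/2,1\}$ we may therefore assume that $E_t=1+\beta_t$ for a head and $E_t=1-\beta_t$ for a tail, where $\beta_t\in[0,1]$ is a function of the past.

*Proof of Proposition 4.1.* Put $g_t=\log(1+\beta_t)$. Since $1-\beta_t^2\le e^{-g_t^2}$, we have $\log(1-\beta_t)\le-g_t-g_t^2$. Round $g_t$ up to a positive multiple of $m^{-2}$, and call the result the *stake* at time $t$. At stake $\gamma\in[m^{-2},1]$, a head has $\log E_t\le\gamma$ and a tail has $\log E_t\le-\gamma-\gamma^2+3m^{-2}$.

Build the data in phases $j=0,\ldots,m$. In phase $j$, supply heads until the upcoming stake has already occurred $2m$ times in that phase. This happens because there are finitely many possible stakes. Call this stake $\gamma_j$. If $j<m$, end the phase with a tail at this stake.

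Let $I$ consist of all $m$ tails and, from each phase $j$, of $n_j$ heads with stake $\gamma_j$. Put $L=\log(1/\delta)-3/m>0$. The set $I$ is allowed in (4) provided that, for all $j$,

$$u_j:=L+\sum_{i<j}(\gamma_i+\gamma_i^2)-\sum_{i\le j}n_i\gamma_i>0.$$

Let $a_j=\min_{i\ge j}\gamma_i$, which is nondecreasing in $j$. Choose the $n_j$ in order. Take $n_j=0$ if $\gamma_j>a_j$, and otherwise take the largest integer that keeps $u_j>0$. If some $n_j\ge2m$, capping all of them at $2m$ gives $G_t(S_t)\ge2m$, which suffices for large $m$. Otherwise all the required heads exist.

Put $u_{-1}=0$, $w_0=L$ and $w_{j+1}=\gamma_j+\gamma_j^2\ge(1+a_0)a_j$. Then $n_ja_j=u_{j-1}+w_j-u_j$. Summation by parts gives

$$\sum_{j=0}^mn_j=\sum_{j=0}^m\frac{w_j}{a_j}-\sum_{j<m}u_j\Bigl(\frac1{a_j}-\frac1{a_{j+1}}\Bigr)-\frac{u_m}{a_m}.$$

If $j=m$ or $a_j<a_{j+1}$, then $\gamma_j=a_j$, and maximality of $n_j$ gives $u_j\le a_j$. Furthermore,

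$$\Delta:=\sum_{j<m}\Bigl(1-\frac{a_j}{a_{j+1}}\Bigr)\le\log\frac{a_m}{a_0}\le2\log m.$$

Therefore

$$G_t(S_t)\ge\sum_jn_j\ge\frac L{a_0}+(1+a_0)(m-\Delta)-\Delta-1\ge m+2\sqrt{mL}-6\log m-1.\qquad∎$$

*Proof of Proposition 4.2.* The first claim is the law of large numbers. For the second, let $1+y_i$ be the value of $E_t$ when $P_t=i/3$, given the past. Then $y_1+y_2+y_3\le0$. Choose two vectors as follows:

$$(\pi^1,\pi^2)=\begin{cases}\bigl((3/2,0,1),\ (1,1,1)\bigr)&\text{if }y_2\ge y_1/2,\\[2pt] \bigl((1,1,1),\ (1/2,2,1)\bigr)&\text{otherwise.}\end{cases}$$

In both cases $\langle\pi^k,y\rangle\le0$ for $k=1,2$.

When $P_t=i/3$, include $t$ in a random set $I^k$ with probability $\pi^k_i/(5\,\mathbb P(P_t=i/3))\le1$. The factor that time $t$ contributes to the product over $I^k$ has conditional mean $1+\langle\pi^k,y\rangle/5\le1$. By Ville's inequality, with probability at least $1-2\delta$ neither product ever reaches $1/\delta$. On that event,

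$$G_t(S^1_t)+G_t(S^2_t)\ge|I^1\cap S^1_t|+|I^2\cap S^2_t|.$$

The right side has bounded increments with conditional mean $(\pi^1_1+\pi^2_1+\pi^2_2)/5=7/10$. The strong law for martingale differences completes the proof. ∎

*Proof of Proposition 4.3.* Consider the product of the e-values in $S$, one pair $(i,i+1)$ at a time, with $i$ odd. Let $\beta=\beta_i$, and let $\beta'$ be the value of $\beta_{i+1}$ after a head at time $i$. The outcomes "tail first", "head then tail" and "two heads" each have probability $1/3$. So the pair contributes a factor with conditional mean

$$\tfrac13\bigl[(1-\beta)+(1+\beta)(1-\beta')+(1+\beta')\bigr]=1-\beta\beta'/3\le1.$$

The product is thus a supermartingale along even times, and a single further factor at most doubles it. At level $\delta_j$, the set $I=S$ is therefore allowed in (4) with probability at least $1-2\delta_j$. Summing over the members of the union proves the first claim.

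For the second claim, let $\sigma_i=1$ for a head and $\sigma_i=-1$ for a tail. For $I\subseteq[2n]$, let $T(I)$ be the sum of $\sigma_i$ over those $i\in I$ that are either odd, or even and immediately preceded by a head outside $I$.

In any stream, $T(I_0)$ is the final value of a supermartingale that starts at zero and has $2n$ increments in $[-1,1]$. By the Azuma–Hoeffding inequality, $T(I_0)\le2\sqrt{n\log(1/\delta)}$ with probability at least $1-\delta$.

If $I\supseteq S$, each pair contributes exactly the sign of its first member, so $T(I)=\sum_{i\text{ odd}}\sigma_i$. Removing one index changes $T$ by at most two. Comparing $I_0$ with $I_0\cup S$ shows that, with probability at least $1-\delta$ in every stream,

$$|S\setminus I_0|\ge\frac12\sum_{i\text{ odd}}\sigma_i-\sqrt{n\log(1/\delta)}.$$

This defines a level-$\delta$ procedure. For the data in the proposition, the right side is $n/6-O_{\mathbb P}(\sqrt n)$. ∎
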